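# Robust Multi-Agent Q-Learning Converges in All General-Sum Games Above an Order-Optimal Uncertainty Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when Q-learning converges in Markov games with reward uncertainty. The guarantee of Zhang et al. (2020) concerns two agents, and requires a globally optimal or saddle-point equilibrium in every stage game met during learning. We prove convergence for any number $N$ of agents under a strictly weaker condition. We then show that, for uncertainty balls of radius $\rho$ and nominal rewards in $[-1,1]$, this condition holds in *every* general-sum game once $\rho\ge 36\sqrt N/(1-\gamma)$, starting from an explicit constant table. The update is unchanged, and it also satisfies a finite-time bound. The radius is optimal up to an absolute constant. For $N\ge2$, $\gamma\ge1/2$ and $\rho\le\sqrt N/(400(1-\gamma))$, there is a game with a unique equilibrium to which Q-learning converges with probability zero, and approximating an equilibrium is PPAD-hard.

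## 1 Introduction

Agents trained in a simulator rarely know the exact rewards of the system in which they will act. Robust Markov games [2] describe this situation by letting each agent guard against the worst model in an uncertainty set. Zhang et al. [1] brought the model to multi-agent reinforcement learning (MARL) and proposed a Q-learning algorithm for it.

Their convergence result, [1, Theorem 4.4], inherits the stage-game assumption of Hu and Wellman [3]. That assumption concerns the random iterates, and it fails in very simple games. Its role is to make the equilibrium value nonexpansive in the Q-table. In a general-sum game the value is usually expansive, because an error in one agent's table changes that agent's policy, and with it the payoffs of the others.

In this work, we show that some expansion is harmless. A policy reacts only to the part of the error that *varies* across actions, and averaging over actions removes exactly that part. The net expansion is therefore of second order, and its sum along a trajectory can be bounded without losing a factor of the horizon.

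**Contribution.** First, we extend [1, Theorem 4.4] to $N$ agents under a strictly weaker assumption (Theorem 3.2). Second, we derive this assumption from a condition on the uncertainty radius alone, with no structure on rewards or transitions and no dependence on the numbers of states and actions (Theorem 3.3). Third, we show that the order $\sqrt N/(1-\gamma)$ of this radius cannot be improved for Q-learning, or for any polynomial-time algorithm unless PPAD problems are solvable in polynomial time (Theorem 4.1).

**Related Work.** The limitations of Nash Q-learning [3] and of value iteration in general-sum games are documented in [4, 5]. The closest positive results are those of Y. Zhang and Mazumdar [6, 7], who obtain convergent methods for risk-averse quantal response equilibria of two-player games. Their solution concept differs from ours, so the theorems are not formally comparable. They prove a one-step contraction in the maximum norm, which requires the expansion at each stage to be $O(1-\gamma)$. In our model, such an argument needs a radius of order $(1-\gamma)^{-2}$ (Example 3.4).

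McMahan et al. [8] relate reward uncertainty to regularization. They give efficient planning for a class of two-player zero-sum robust games, and PPAD-hardness for general uncertainty sets. Model-based guarantees such as [9] treat finite horizons and assume that general-sum stage games can be solved. Stationary equilibria without uncertainty are PPAD-hard [10, 11]. Our reduction, from Pure-Circuit [12], determines how much uncertainty this hardness survives.

Three ideas in the convergence proof come from elsewhere. The treatment of asynchronous updates follows Tsitsiklis [13]. The control of quadratic terms by accumulated variance is a discrete analogue of Tevzadze's argument for quadratic backward stochastic differential equations [14]. The passage from a sum of expansions to their product follows Khasminskii's lemma [15].

## 2 Problem Formulation

### 2.1 Robust Markov Games

There are $N$ agents, a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_i\mathcal A^i$, an unknown kernel $P$, and a discount factor $\gamma\in(0,1)$. At state $s$, the reward vector of agent $i$ lies in a known nonempty compact set $\bar{\mathcal R}^i_s\subset\mathbb R^{\mathcal A}$. As in [1, Theorem 4.4], only the rewards are subject to worst-case uncertainty.

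A *table* is a map $q:\mathcal S\times\mathcal A\to\mathbb R^N$. At each state it defines a *stage game*, in which a product distribution $\pi$ on $\mathcal A$ gives agent $i$ the payoff
$$U^i_s(\pi;q)=\min_{R\in\bar{\mathcal R}^i_s}\sum_a\pi(a)\big(R(a)+q^i(s,a)\big).$$
These payoffs are continuous, and concave in the agent's own strategy, so stage equilibria exist.

Write $Pv(s,a)=\sum_{s'}P(s'|s,a)v(s')$. A *robust Markov perfect Nash equilibrium* (RMPNE) is a triple $(q_*,\pi_*,v_*)$ such that each $\pi_*(s)$ is a stage equilibrium of $q_*$ with payoff vector $v_*(s)$, and $q_*=\gamma Pv_*$. One always exists [1, 2].

The robust value of a stationary policy $\pi$ is the solution of $v^i_\pi(s)=U^i_s(\pi(s);\gamma Pv_\pi)$. We call $\pi$ an *$\varepsilon$-RMPNE* if no stationary unilateral deviation raises the deviator's value at any state by more than $\varepsilon$.

### 2.2 Q-learning for Robust MARL

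The Q-function of [1] has the form $\bar Q^i(s,a,R)=R+q^i(s,a)$. We store only $q$. This amounts to applying the update (3.3) of [1] to all values of $R$ at once, as is needed when there are infinitely many.

At time $t$, the learner selects stage equilibria $\pi_t(s)$ of $q_t$, with payoffs $v_t(s)$. It also selects a pair $(s_t,a_t)$ and a step size. It then observes $s'_t\sim P(\cdot|s_t,a_t)$ and sets
$$q_{t+1}(s,a)=(1-\alpha_t(s,a))\,q_t(s,a)+\alpha_t(s,a)\,\gamma v_t(s'_t),\tag{2.1}$$
where $\alpha_t(s,a)\in[0,1]$ vanishes unless $(s,a)=(s_t,a_t)$. The selections may depend on the whole past, so both trajectories and simulators are covered.

**Assumption 2.1.** Almost surely, $\sum_t\alpha_t(s,a)=\infty$ and $\sum_t\alpha_t(s,a)^2<\infty$ for every $(s,a)$.

This is the content of Assumptions 4.1 and 4.2 in [1]. Their Assumption 4.3 implies, for $N=2$, the following condition.

**Condition (HW).** One of the following holds for all the stage equilibria $\pi_t(s)$ and $\pi_*(s)$:

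- the equilibrium maximizes every agent's payoff over all product distributions;
- no change by the other agents lowers any agent's payoff.

Here we read their assumption as their proof uses it, with the same alternative for the iterates and for the limit.

## 3 Convergence of Q-learning

### 3.1 A Budget on the Expansion

We allow the stage value to expand errors, provided that the total discounted expansion stays below one.

**Assumption 3.1.** There are an RMPNE, a norm on $\mathbb R^N$, a constant $B<1$ and a function $g:\mathcal S\to[0,B]$ with the following property. Almost surely, for all large $t$ and all $s$, some $\kappa\ge0$ and $\nu\in\Delta(\mathcal A)$ satisfy
$$\|v_t(s)-v_*(s)\|^2\le(1+\kappa)\,\mathbb E_{a\sim\nu}\|q_t(s,a)-q_*(s,a)\|^2,\qquad \kappa+\gamma^2\,\mathbb E_{a\sim\nu}Pg(s,a)\le g(s).\tag{3.1}$$

**Theorem 3.2.** For any $N$ and any compact uncertainty sets, Assumptions 2.1 and 3.1 imply that $q_t\to q_*$ almost surely. Condition (HW) implies Assumption 3.1 with $B=0$.

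The proof is given in §A.

### 3.2 Convergence in All General-Sum Games

Fix nominal rewards $r(s,a)\in\mathbb R^N$. At each state, fix a product distribution $\mu_s$ with full support, for example the uniform one. For $\rho>0$, let
$$\bar{\mathcal R}^i_s=\big\{r^i(s,\cdot)+\xi:\ \mathbb E_{a\sim\mu_s}\,\xi(a)^2\le\rho^2\big\}.$$
We consider two models. In the *joint-action* model (J), $\xi$ is any function of $a$. In the *own-action* model (O), $\xi$ depends only on $a^i$.

We measure payoff vectors by the Hilbert norm
$$\|y\|_\circ^2=\min_{c\in\mathbb R}\Big\{c^2+\sum_i(y^i-c)^2\Big\}.$$
It is at most the Euclidean norm, and $\|\mathbf 1\|_\circ\le1$. Let
$$D=\sup\sum_{t\ge0}\gamma^t\|r(s_t,a_t)\|_\circ,$$
where the supremum is over all paths with $P(s_{t+1}|s_t,a_t)>0$ for every $t$.

For rewards in $[-1,1]$, we always have $D\le\sqrt N/(1-\gamma)$. This improves to $D\le1/(1-\gamma)$ for a common nominal reward, and to $D\le\sqrt N$ if rewards are paid at most once along each path.

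**Theorem 3.3.** In either model, let $\rho\ge36D$, and let every entry of $q_0$ equal $-\gamma\rho/(1-\gamma)$. Then every stage game met by (2.1) has a unique equilibrium, and there is an RMPNE, depending only on the game, for which (i) and (ii) hold.

**(i)** Under Assumption 2.1, $q_t\to q_*$ and $\pi_t\to\pi_*$ almost surely.

**(ii)** Use a constant step size $\alpha\in(0,1]$. Let $K_t$ be the largest number of disjoint time intervals in $[0,t)$ that each contain a visit to every pair. With probability at least $1-\delta$, for all $t\le T$,
$$\max_{s,a}\|q_t(s,a)-q_*(s,a)\|_\circ\le2De^{-0.4(1-\gamma)\alpha K_t}+\frac{8D}{1-\gamma}\sqrt{\alpha\log\frac{2|\mathcal S||\mathcal A|T}{\delta}}.$$

If the nominal rewards lie in $[-1,1]$ and $\rho\ge40\sqrt N/(1-\gamma)$, then (iii) and (iv) also hold.

**(iii)** In model (O), the RMPNE is unique, and (i) holds for every initial table and every selection of stage equilibria.

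**(iv)** Given the game with rational data, an $\varepsilon$-RMPNE can be computed in time polynomial in the input size, $1/(1-\gamma)$ and $\log(1/\varepsilon)$.

The proof is given in §B. The next example shows that neither Condition (HW) nor contraction in the maximum norm yields this result.

**Example 3.4.** Take two agents with actions $\pm1$ and uniform $\mu_s$. State $s_0$ leads to $s_1$. At $s_1$, the action $a^1$ selects an absorbing state that pays $a^1$ per step to agent 2. All other nominal rewards are zero.

The equilibrium is uniform play. A small deviation of agent 1 at $s_1$ can either raise or lower the payoff of agent 2, so (HW) fails for every $\rho$.

Now add $\delta\cdot(a^1,1)$ to $q_*(s_1,a)$. To first order, the mean action of agent 1 becomes $\delta/\rho$, and the Bellman update of agent 2 at $s_0$ changes by
$$\gamma\delta\Big(1+\frac{\gamma}{(1-\gamma)\rho}\Big).$$
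The Bellman operator therefore expands the maximum norm whenever $\rho<\gamma^2/(1-\gamma)^2$. Theorem 3.3 applies as soon as $\rho\ge36/(1-\gamma)$.

## 4 Lower Bounds

The radius in Theorem 3.3 is large, since it is of the order of the returns. No guarantee that covers all games can avoid this.

**Theorem 4.1.** Fix either model, $N\ge2$, $\gamma\in[1/2,1)$ and
$$0<\rho\le\frac{\sqrt N}{400(1-\gamma)}.$$
Consider games with two actions per agent, uniform $\mu_s$, and nominal rewards in $[-1,1]$.

**(i)** There is such a game with a unique RMPNE and the following property. If the pairs $(s_t,a_t)$ are independent and uniform, and the step sizes are $(t+2)^{-\omega}$ with $\omega\in(1/2,1]$, then $\Pr(q_t\to q_*)=0$. This holds for every initial table and every selection of stage equilibria.

**(ii)** If $\gamma$ and $\rho$ are rational, there is a constant $\varepsilon=\varepsilon(N,\gamma,\rho)>0$ for which finding an $\varepsilon$-RMPNE in these games is PPAD-hard.

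The sampling scheme in (i) satisfies Assumption 2.1. Both parts rest on a chain of majority votes, each of which amplifies a signal by a factor of order $\sqrt N/((1-\gamma)\rho)$. The proof is given in §C.

## 5 Concluding Remarks

For uncertainty balls, the smallest radius at which robust Q-learning converges in all games has order $\sqrt N/(1-\gamma)$. The same order separates polynomial-time solvability from PPAD-hardness.

We have not determined the exact constant. In model (J), our guarantee uses the prescribed initial table and does not assert that the RMPNE is unique. Uncertain transition kernels and function approximation are natural next steps.

---

# Supplementary Material

## A Proof of Theorem 3.2

We begin with a deterministic lemma.

**Lemma A.1.** Equip each entry $(s,a)$ with a norm, and tables with the maximum of these norms. Let $\beta\in[0,1)$ and $\eta\ge0$. Suppose that for $t_0\le t<t_1$,
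$$Z_{t+1}=(1-\alpha_t)Z_t+\alpha_tY_t\ \text{ entrywise},\qquad\|Y_t\|\le\beta(\|Z_t\|+\eta).$$
Then $e_t=\big(\|Z_t\|-\frac{\beta\eta}{1-\beta}\big)_+$ is nonincreasing, and
$$e_{t_1}\le\big(1-(1-\beta)(1-p)\big)e_{t_0},\qquad p=\max_{s,a}\prod_{t_0\le t<t_1}(1-\alpha_t(s,a)).$$
In particular, $e_t\to0$ if the hypothesis holds for all $t\ge t_0$ and the step sizes of each entry have infinite sum.

*Proof.* Put $b=\beta\eta/(1-\beta)$. Then $\|Y_t\|\le b+\beta e_t$, so $e_{t+1}\le e_t$. Each entry of $Z_{t_1}$ is a convex combination of its value at $t_0$, with weight at most $p$, and of vectors of norm at most $b+\beta e_{t_0}$. This gives the bound. For the last claim, use successive intervals with $p\le1/2$. $\square$

**A weighted contraction.** Define
$$w=1-B+g\in[1-B,1],\qquad\beta^2=1-(1-\gamma^2)(1-B),\qquad\|q\|_w=\max_{s,a}\frac{\|q(s,a)\|}{\sqrt{Pw(s,a)}}.$$
Since $w\le1$, the second inequality in (3.1) gives
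$$\gamma^2(1+\kappa)\,\mathbb E_\nu Pw\le\gamma^2\,\mathbb E_\nu Pw+\kappa\le\gamma^2(1-B)+g(s)\le\beta^2w(s).$$
The first inequality in (3.1) then gives $\gamma^2\|v_t(s)-v_*(s)\|^2\le\beta^2w(s)\|q_t-q_*\|_w^2$. By Jensen's inequality,
$$\|\gamma Pv_t-q_*\|_w\le\beta\|q_t-q_*\|_w.\tag{A.1}$$

**The noise.** Let $R_{\max}$ bound the absolute value of all rewards. Since $|v^i_t(s)|\le R_{\max}+\|q_t\|_\infty$, the iterates are bounded by $\max\{\|q_0\|_\infty,\gamma R_{\max}/(1-\gamma)\}$. Hence
$$\xi_t=\gamma v_t(s'_t)-\gamma Pv_t(s_t,a_t)$$
is a bounded martingale difference. Define $W_0=0$ and $W_{t+1}=(1-\alpha_t)W_t+\alpha_t\xi_t$ entrywise.

Fix an entry. The series $\sum_t\alpha_t\xi_t$ has summable conditional variances, so it converges almost surely, and its tails $S_t=\sum_{k\ge t}\alpha_k\xi_k$ tend to zero. Moreover,
$$W_{t+1}+S_{t+1}=(1-\alpha_t)(W_t+S_t)+\alpha_tS_t.$$
As $\sum_t\alpha_t=\infty$, it follows that $W_t\to0$.

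**Convergence.** The table $Z_t=q_t-q_*-W_t$ satisfies the recursion of Lemma A.1 with $Y_t=\gamma Pv_t-q_*$. By (A.1), for every $\eta>0$ the hypothesis of the lemma holds for all large $t$. Thus $Z_t\to0$, and $q_t\to q_*$.

**Condition (HW).** Fix $s$ and put $\delta=\max_a\|q_t(s,a)-q_*(s,a)\|_\infty$. The payoffs of the two stage games differ by at most $\delta$. Under the first alternative, the values are maxima of these payoffs, so they also differ by at most $\delta$. Under the second,
$$v^i_t(s)\le U^i_s(\pi^i_t,\pi^{-i}_*;q_t)\le U^i_s(\pi^i_t,\pi^{-i}_*;q_*)+\delta\le v^i_*(s)+\delta,$$
and the reverse inequality is symmetric. So (3.1) holds with the maximum norm, $g=0$, $\kappa=0$, and $\nu$ concentrated on an action attaining $\delta$. $\square$

## B Proof of Theorem 3.3

In §B and §C, we add $\rho$ to all rewards in the uncertainty sets and $\gamma\rho/(1-\gamma)$ to all tables. This commutes with (2.1) and changes no policy. The prescribed initial table becomes $q_0=0$.

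Fix a state and write $\mu=\mu_s$. Let $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ refer to $L^2(\mu)$. Write $\pi^j=(1+x_j)\mu^j$, where $x_j$ is a mean-zero function of $a^j$, and put
$$|x|^2=\sum_j|x_j|^2,\qquad f(x)=\prod_j(1+x_j),\qquad f_{-i}(x)=\prod_{j\ne i}(1+x_j).$$
Let $X=r(s,\cdot)+q(s,\cdot)$. By Cauchy–Schwarz, the stage payoff of agent $i$ is
$$\mathbb E[f(x)X^i]-\rho\,p^i(x),\qquad p^i(x)=\begin{cases}\prod_j\sqrt{1+|x_j|^2}-1&\text{in (J)},\\ \sqrt{1+|x_i|^2}-1&\text{in (O)}.\end{cases}\tag{B.1}$$
Set $\Phi=p^1$ in (J) and $\Phi=\sum_ip^i$ in (O). In both models, $\nabla_{x_i}p^i=\nabla_{x_i}\Phi$.

In this section, $\|\cdot\|$ means $\|\cdot\|_\circ$. In §B.1 and §B.2, we rescale payoffs so that $\rho=1$.

### B.1 The Stage Game

Let $d=1/36$. Call $X$ *small* if $\|X(a)\|\le d$ for all $a$, and write $\sigma(X)^2=\mathbb E\|X-\mathbb EX\|^2$.

**Lemma B.1.** A small $X$ has a unique stage equilibrium. Denote its payoff vector by $\operatorname{val}(X)$. If $X,Y$ are small, with equilibria $x,y$, then
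$$|x-y|\le\tfrac53\,\sigma(X-Y),\tag{B.2}$$
$$\|\operatorname{val}(X)-\operatorname{val}(Y)-\mathbb E(X-Y)\|\le4\big(\sigma(X)+\sigma(Y)\big)\,\sigma(X-Y).\tag{B.3}$$

*Proof.* The minimizer in the definition of the norm is linear. So, with $C=\sum_iX^i/(N+1)$ and $\tilde X^i=X^i-C$,
$$\|X\|^2=C^2+\sum_i(\tilde X^i)^2,\qquad\sigma(X)^2=\operatorname{Var}C+\sum_i\operatorname{Var}\tilde X^i.$$
In particular, the coordinates of a small $X$ are at most $\sqrt2d$ in absolute value.

*Step 1: payoff gradients.* Let $z_i(x,X)$ be the centered version of $\mathbb E[X^if_{-i}(x)\mid a^i]$. For every direction $h$,
$$\langle z(x,X),h\rangle=\mathbb E[C\,f'(x)h]+\sum_i\mathbb E[\tilde X^ih_if_{-i}(x)].\tag{B.4}$$
Expand $f=\sum_Sx_S$, where $x_S=\prod_{j\in S}x_j$. Products of mean-zero factors over different index sets are orthogonal. With $t=|x|^2$, we have $\sum_{|S|=m}|x_S|^2\le t^m/m!$, so $|f|^2\le e^t$. Cauchy–Schwarz within each index set gives
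$$|f'(x)h|^2\le|h|^2\sum_m(m+1)\frac{t^m}{m!},\qquad|f''(x)[h,k]|^2\le|h|^2|k|^2\sum_m(m+2)(m+1)\frac{t^m}{m!}.$$
For $|x|\le0.1$, the three constants are at most $1.02$, $1.03$ and $2.07$. The same bounds hold for $f_{-i}$.

In (B.4), we may center $C$ and $\tilde X^i$, since their multipliers have mean zero. Apply Cauchy–Schwarz to (B.4) and to its derivative in $x$, using $\sqrt{1.03+1.02}\le1.5$ and $\sqrt{2.07+1.03}\le2$. For every $X$ and all $|x|,|y|\le0.1$, we obtain
$$|z(x,X)|\le1.5\,\sigma(X),\qquad|z(x,X)-z(y,X)|\le2\,\sigma(X)\,|x-y|.\tag{B.5}$$

*Step 2: the penalty.* On the convex set $\{\max_j|x_j|\le0.1\}$,
$$\nabla^2\Phi\succeq0.97\,I.\tag{B.6}$$
In (O), the $j$-th block of the Hessian is at least $(1+|x_j|^2)^{-3/2}$. In (J), write $\Phi=e^\varphi-1$ with $\varphi=\frac12\sum_j\log(1+|x_j|^2)$. Then $\nabla^2\Phi=e^\varphi(\nabla^2\varphi+\nabla\varphi\nabla\varphi^\top)$, and the $j$-th block of $\nabla^2\varphi$ is at least $(1-|x_j|^2)/(1+|x_j|^2)^2\ge0.97$.

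For $|x|,|y|\le0.1$, we also have
$$\|p(x)-p(y)\|\le0.51\,(|x|+|y|)\,|x-y|.\tag{B.7}$$
In (J), integrate $|\nabla\Phi(x)|\le1.01|x|$ along the segment and use $\|\mathbf 1\|\le1$. In (O), sum the bounds $|p^i(x)-p^i(y)|\le\frac12(|x_i|+|y_i|)|x_i-y_i|$.

*Step 3: all equilibria are near $\mu$.* Let $x$ be an equilibrium of a small $X$, with joint law $\pi$. Agent $i$ maximizes $\langle x_i,z_i\rangle-c_i\sqrt{1+|x_i|^2}$, where $z_i$ and $c_i\ge1$ do not depend on $x_i$. Here $|z_i|\le\sqrt2d$ and $\|z_i\|_\infty\le2\sqrt2d$.

The unique maximizer among all mean-zero functions is $z_i/\sqrt{c_i^2-|z_i|^2}$. Its maximum norm is at most $3d<0.1$, so it is feasible. Hence
$$\|x_i\|_\infty\le0.1\ \text{ for all }i,\qquad\nabla\Phi(x)=z(x,X).$$
Under $\pi$, the variables $e_i=x_i/(1+x_i)$ are independent and centered, with $\mathbb E_\pi e_i^2\le|x_i|^2/0.9$. By (B.6) and $\nabla\Phi(0)=0$,
$$0.97|x|^2\le\langle z,x\rangle=\mathbb E_\pi\Big[C\sum_ie_i+\sum_i\tilde X^ie_i\Big]\le d\,\mathbb E_\pi\sqrt{\Big(\sum_ie_i\Big)^2+\sum_ie_i^2}\le1.5\,d\,|x|.$$
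Thus $|x|<0.1$.

*Step 4: comparison.* For any equilibria $x$ of $X$ and $y$ of $Y$, (B.5) and (B.6) give
$$0.97|x-y|\le|z(x,X)-z(y,Y)|\le1.5\,\sigma(X-Y)+2d\,|x-y|.$$
This proves (B.2) and uniqueness. Taking $Y=0$ gives $|x|\le\frac53\sigma(X)$.

The vector on the left of (B.3) equals
$$\mathbb E[(f(x)-1)(X-Y)]+\mathbb E[(f(x)-f(y))Y]-(p(x)-p(y)).$$
The first two terms have norms at most $1.02|x|\,\sigma(X-Y)$ and $1.02|x-y|\,\sigma(Y)$. Together with (B.2) and (B.7), this gives (B.3) with the constant $1.02\cdot\frac53+0.51\cdot\frac{25}9<4$. $\square$

The next lemma shows that the variance removed by averaging absorbs these error terms.

**Lemma B.2.** For small $X$ and $Y$,
$$\|\operatorname{val}(X)\|^2\le\mathbb E\|X\|^2-\tfrac12\sigma(X)^2,\tag{B.8}$$
$$\|\operatorname{val}(X)-\operatorname{val}(Y)\|^2\le\big(1+128\,\sigma(Y)^2\big)\,\mathbb E\|X-Y\|^2.\tag{B.9}$$

*Proof.* Put $m=\|\mathbb E(X-Y)\|$ and $\tau=\sigma(X-Y)$. Then $m^2+\tau^2=\mathbb E\|X-Y\|^2\le4d^2$. Since $\sigma(X)\le\sigma(Y)+\tau$, (B.3) gives
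$$\|\operatorname{val}(X)-\operatorname{val}(Y)\|\le(m+4\tau^2)+8\sigma(Y)\tau.$$
As $8m+16\tau^2\le16d+64d^2<\frac12$, we have $(m+4\tau^2)^2\le m^2+\tau^2/2$. For $Y=0$, this proves (B.8). In general, Cauchy–Schwarz bounds the square of the right side by
$$\big(1+128\sigma(Y)^2\big)\big((m+4\tau^2)^2+\tau^2/2\big),$$
which proves (B.9). $\square$

### B.2 Verification of Assumption 3.1

Let $u:\mathcal S\to[0,d]$ be any function such that
$$\|r(s,a)\|+\gamma u(s')\le u(s)\quad\text{whenever }P(s'|s,a)>0.\tag{B.10}$$
Define the compact convex set
$$\mathcal K=\{q:\ \|q(s,a)\|\le u(s)-\|r(s,a)\|\text{ for all }s,a\},$$
which contains $0$.

For $q\in\mathcal K$, every stage game is small, and (B.8) shows that its value satisfies $\|v(s)\|\le u(s)$. By (B.10) and convexity, $\mathcal K$ is invariant under (2.1) and under the Bellman operator $\mathcal Tq=\gamma Pv$. The operator is continuous by (B.3). Brouwer's theorem gives a fixed point $q_*\in\mathcal K$, and hence an RMPNE.

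Put $X_*=r+q_*$ and $\phi(s)=u(s)^2-\|v_*(s)\|^2\in[0,d^2]$. For each possible transition from $(s,a)$ to $s'$,
$$\big(\|r(s,a)\|+\gamma\|v_*(s')\|\big)^2\le\big(\|r(s,a)\|+\gamma u(s')\big)^2-\gamma^2\phi(s')\le u(s)^2-\gamma^2\phi(s').$$
By Jensen's inequality, $\|X_*(s,a)\|^2\le u(s)^2-\gamma^2P\phi(s,a)$. Substituting into (B.8) gives
$$\tfrac12\sigma(X_*(s,\cdot))^2+\gamma^2\,\mathbb E_{a\sim\mu_s}P\phi(s,a)\le\phi(s).$$
Together with (B.9), this proves (3.1) for every table in $\mathcal K$, with
$$\nu=\mu_s,\qquad\kappa=128\,\sigma(X_*(s,\cdot))^2,\qquad g=256\,\phi,\qquad B=\tfrac15\ge256\,d^2.$$
Thus (A.1) holds throughout $\mathcal K$, with $w\in[\frac45,1]$ and $1-\beta\ge(1-\beta^2)/2\ge0.4(1-\gamma)$. In particular, $q_*$ is the only fixed point in $\mathcal K$.

### B.3 Proof of Parts (i)–(iv)

We return to the original scale, in which $u$ must take values in $[0,\rho/36]$.

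**(i)** Let $u(s)$ be the supremum in the definition of $D$, restricted to paths starting at $s$. It satisfies (B.10) and $u\le D\le\rho/36$. Theorem 3.2 gives $q_t\to q_*$, and (B.2) gives $\pi_t\to\pi_*$.

**(ii)** We use $W_t$ and $Z_t$ from §A. After $k$ visits to an entry, that entry of $W_t$ is a sum of martingale differences with norms at most $2D\alpha(1-\alpha)^{k-j}$, for $1\le j\le k$. The squares of these bounds sum to at most $4D^2\alpha$.

A Hilbert-space martingale whose increments have norms at most $b_j$ moves a distance $\lambda$ or more with probability at most $2\exp(-\lambda^2/(2\sum_jb_j^2))$ [16, Theorem 3.5]. Take a union bound over the entries and over $k\le T$. With probability at least $1-\delta$,
$$\|W_t\|_w\le\eta:=D\sqrt{10\,\alpha\log(2|\mathcal S||\mathcal A|T/\delta)}\qquad\text{for all }t\le T.$$
Apply Lemma A.1 on each of the $K_t$ intervals, with $p\le1-\alpha$. Since $\|Z_0\|_w\le2D$,
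$$\|q_t-q_*\|_w\le2D\big(1-(1-\beta)\alpha\big)^{K_t}+\frac{\eta}{1-\beta}.$$
The claim follows from $w\le1$ and $1-\beta\ge0.4(1-\gamma)$.

For the remaining parts, take $u\equiv\rho/36\ge\frac{10}9\sqrt N/(1-\gamma)$. Then (B.10) holds with slack at least $1/9$. The set $\mathcal K$ can only grow, so its fixed point is the same $q_*$.

**(iii)** In model (O), every stage equilibrium of every table satisfies $\min_aX^i(a)\le v^i\le\max_aX^i(a)$. The upper bound holds because $p^i\ge0$. The lower bound holds because agent $i$ can choose $x_i=0$.

Hence $\|\gamma v_t\|_\infty\le\gamma(\|q_t\|_\infty+1)$, and Lemma A.1 gives $\limsup_t\|q_t\|_\infty\le\gamma/(1-\gamma)$. So $q_t\in\mathcal K$ for all large $t$, and Theorem 3.2 and (B.2) apply. Every RMPNE table satisfies the same bound, so it lies in $\mathcal K$ and equals $q_*$.

**(iv)** Consider a stage game, rescaled so that $\rho=1$. On the ball $|x|\le0.1$, the Hessians in Step 2 also satisfy $\nabla^2\Phi\preceq1.03\,I$. By (B.5), the map $x\mapsto x-\nabla\Phi(x)+z(x,X)$ is then a $0.1$-contraction of this ball into the ball of radius $0.06$. Its fixed point is the stage equilibrium, which can therefore be computed to any number of bits in polynomial time.

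Now iterate $\mathcal T$ from $0$, with error at most $\eta\le1/9$ in each entry at each step. The slack keeps the iterates in $\mathcal K$. By (A.1), the error after $k$ steps is at most $\beta^k\rho+2\eta/(1-\beta)$, and (B.2) transfers this bound to the policies.

Robust values are Lipschitz in the policy, with a constant of order $R_{\max}/(1-\gamma)^2$ for the total variation distance. Here $\log R_{\max}$ is polynomial in the input size. Polynomial values of $k$ and $\log(1/\eta)$ therefore suffice. $\square$

## C Proof of Theorem 4.1

Actions are $\pm1$, and $\theta_j$ denotes the mean action of agent $j$. Stage payoffs are given by (B.1), with $x_j=\theta_ja^j$.

### C.1 A Chain of Majority Votes

Call a stage game *simple with slope $z$* if some $k\ge0$ agents, the *movers*, have $X^j=za^j+\text{const}$, and every other $X^i$ is independent of $a^i$.

A simple game has a unique equilibrium. Each non-mover minimizes its penalty and plays $\theta_i=0$. The function $\Phi$ is smooth and strictly convex on the cube; in (J), this holds because $\log(1+\theta^2)$ is strictly convex on $[-1,1]$. The movers' equilibrium conditions therefore characterize the unique maximizer of $z\sum_j\theta_j-\rho\Phi$ in the movers' variables.

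By symmetry, all movers use the same mean $\psi_k(z)$. In the interior, it solves $z=\rho\theta(1+\theta^2)^{k/2-1}$ in (J) and $z=\rho\theta(1+\theta^2)^{-1/2}$ in (O). So $\psi_k$ is continuous, odd and nondecreasing, with $\psi_k'(0)=1/\rho$.

Let $n$ be the largest odd integer at most $N/2$, so that $n\ge N/5$. Choose disjoint teams $\mathcal N_0,\mathcal N_1$ of $n$ agents each. Let $M(\theta)$ be the expected majority of $n$ independent signs with mean $\theta$. It is odd and increasing, and
$$M'(0)=n\binom{n-1}{(n-1)/2}2^{1-n}\ge\sqrt{n/2}.$$
Define
$$h=\frac{\gamma^4}{4(1-\gamma^2)}\ge\frac1{96(1-\gamma)},\qquad F(m)=M(\psi_n(hm)).$$
The map $F$ is continuous, odd and nondecreasing. The assumption on $\rho$ gives
$$G:=F'(0)=\frac{hM'(0)}\rho\ge\frac{400}{96\sqrt{10}}>1.$$

Our games have two kinds of states. From every state, the process jumps to a uniformly random sink with probability $1-\gamma$.

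**Sinks.** There is one sink for each $y\in\{-1,0,1\}^N$. It has nominal reward vector $y$, and the process stays there with the remaining probability $\gamma$.

**Chains.** A chain of even length $L$ has states $(\ell,b)$, for $0\le\ell<L$ and $b\in\{\pm1\}^n$, with zero nominal rewards. For $\ell\ge1$, the *vote* $c\in\{\pm1\}^n$ is the action vector of team $\mathcal N_{\ell\bmod2}$. For $\ell=0$, it is the action of the first member of $\mathcal N_0$, repeated $n$ times. The other team, $\mathcal N_{(\ell+1)\bmod2}$, is *waiting*. There are two further transitions.

- With probability $\gamma/2$, the process enters the sink that pays $b_k\operatorname{maj}(c)$ to member $k$ of the waiting team, for each $k$, and zero to everyone else.
- With probability $\gamma/2$, the process *continues*. For $\ell\ge1$, it moves to $(\ell-1,c)$. For $\ell=0$, it moves according to a law that depends only on $c$, specified later.

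Given a policy $\pi$, the continuation at layer $0$ contributes $zc_1+\text{const}$ to the voter's entry of $\gamma Pv_\pi$. We call $z$ the *input* of the chain. It does not depend on $b$.

**Lemma C.1.** Let $\pi$ be an $\varepsilon$-RMPNE. For a chain with input $z$, put $m_0=\psi_1(z)$ and $m_\ell=F(m_{\ell-1})$. Up to errors $o(1)$:

- sink $y$ has value $y/(1-\gamma^2)$, and play there is uniform;
- at $(\ell,b)$, the voters use the mean $\psi_1(z)$ if $\ell=0$ and $\psi_n(hm_{\ell-1})$ otherwise, and all other agents use the mean $0$;
- the value of member $k$ of the waiting team satisfies
$$\tfrac{\gamma^2}2\,v^k_\pi(\ell,b)=h\,m_\ell\,b_k+\text{a term independent of }b.\tag{C.1}$$

The errors vanish when $\varepsilon=0$. They tend to zero with $\varepsilon$, uniformly over all these games with fixed $N,\gamma,\rho,L$.

*Proof.* Each $\pi(s)$ is an $\varepsilon$-equilibrium of the stage game of $\gamma Pv_\pi$. Otherwise, by monotonicity of policy evaluation, a deviation at $s$ alone would gain more than $\varepsilon$.

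All values are bounded in terms of $N,\gamma,\rho$. Bounded simple games form a compact family, and each has a unique equilibrium. Consequently, an $o(1)$-equilibrium of a game within $o(1)$ of such a game is within $o(1)$ of its equilibrium, uniformly.

Sinks are simple games without movers, so their penalties are $o(1)$. Their values satisfy
$$v(y)=y+\gamma^2v(y)+\gamma(1-\gamma)\bar v+o(1),$$
where $\bar v$ is the average over sinks. Averaging gives $\bar v=o(1)$, which proves the first claim.

At layer $0$, the stage game is now within $o(1)$ of a simple game with one mover and slope $z$. This proves the second claim for $\ell=0$.

Suppose the second claim holds at layer $\ell$. Up to $o(1)$, the policy there does not depend on $b$, so neither do the penalty and the expected continuation value. The transition to the paying sink contributes $\frac{\gamma^2}{2(1-\gamma^2)}b_km_\ell+o(1)$ to the value of member $k$. This proves (C.1).

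The waiting team at layer $\ell$ votes at layer $\ell+1$, where its paying sink gives it zero. By (C.1), the stage game there is within $o(1)$ of a simple game with $n$ movers and slope $hm_\ell$. This completes the induction. $\square$

### C.2 Proof of Part (i)

Take one chain, and let layer $0$ continue to $(L-1,-c)$.

**Uniqueness.** In an exact RMPNE, (C.1) gives $z=-hm_{L-1}$. But $m_{L-1}$ has the sign of $z$, so $z=0$. The unique RMPNE is therefore uniform play.

Its value is zero on the chain. At $(\ell,b)$, the table $q_*$ equals $(2h/\gamma^2)\,b_k\operatorname{maj}(c)$ for member $k$ of the waiting team, and zero for the other agents.

**Smoothness.** Every stage game of $q_*$ is simple without movers. For $q$ near $q_*$, all stage equilibria are thus near $\theta=0$ and satisfy the interior first-order conditions. At $(q_*,0)$, the Jacobian of these conditions in $\theta$ is $-\rho I$.

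By the implicit function theorem, the stage equilibrium is unique and smooth in $q$ near $q_*$. In a direction $\Delta$, the derivative of its value is
$$\dot v^i=\mathbb E\Delta^i+\frac1\rho\sum_j\mathbb E[a^jq^i_*]\;\mathbb E[a^j\Delta^j].\tag{C.2}$$

**Instability.** For $\zeta\in\mathbb R^L$, let $\Delta$ equal $\zeta_\ell c_k$ at $(\ell,b)$ for member $k$ of $\mathcal N_{\ell\bmod2}$, and zero elsewhere. By (C.2), the derivative of $\mathcal Tq=\gamma Pv$ preserves this subspace. It maps $\zeta$ to $\zeta'$, where
$$\zeta'_0=-G\zeta_{L-1},\qquad\zeta'_1=(h/\rho)\zeta_0,\qquad\zeta'_{\ell+1}=G\zeta_\ell\quad(1\le\ell\le L-2).$$
One eigenvalue is $\big((h/\rho)G^{L-1}\big)^{1/L}e^{\mathrm i\pi/L}$, which tends to $G>1$ as $L\to\infty$. Fix an even $L$ for which its real part exceeds $1$. The mean field of (2.1),
$$\Lambda(q)=\frac{\mathcal Tq-q}{|\mathcal S||\mathcal A|},$$
then has a derivative at $q_*$ with an eigenvalue of positive real part.

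**Nonconvergence.** We use the following result [17, Theorem 1]. Let $q_{t+1}=q_t+\alpha_t(\Lambda(q_t)+\eta_t)$, where $\Lambda$ is $C^2$, the $\eta_t$ are martingale differences, and $\alpha_t\asymp t^{-\omega}$ with $\omega\in(1/2,1]$. Let $q_*$ be a zero of $\Lambda$ at which $\Lambda'$ has an eigenvalue of positive real part. Suppose that near $q_*$ the noise is bounded, and the conditional mean of $\langle\eta_t,e\rangle_+$ is bounded away from zero uniformly over unit vectors $e$. Then $\Pr(q_t\to q_*)=0$.

Our noise is bounded near $q_*$. At $q_*$, its possible values span the space of tables. Indeed, every pair can be sampled and can lead to every sink, and sinks $y,y'$ give increments that differ by $\gamma(y-y')/(1-\gamma^2)$ in that entry. Hence the mean of $\langle\eta_t,e\rangle_+$, which is half the mean of $|\langle\eta_t,e\rangle|$, is positive at $q_*$. By compactness and continuity, it is uniformly positive nearby.

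Finally, replace $v$ outside a small neighborhood of $q_*$ by a bounded smooth extension. If the true iterates converge to $q_*$, then for some $t_0$ they coincide from time $t_0$ on with the modified recursion started at $q_{t_0}$. For each $t_0$, that recursion converges to $q_*$ with probability zero. A countable union completes the proof. $\square$

### C.3 Proof of Part (ii)

A Pure-Circuit instance is a circuit, possibly with cycles, in which every node is the output of exactly one gate. One must assign $0$, $1$ or $\bot$ to the nodes subject to two rules.

- A NOR gate outputs $1$ if both its inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete [12, Theorem 2.1].

**Constants.** Since $F'(0)>1$ and $F(1)\le1$, the map $F$ has a least positive fixed point $m_*\le1$. It preserves $[-m_*,m_*]$, and its iterates from any point of $(0,m_*]$ converge to $m_*$. Choose rationals
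$$\chi\in[0.4m_*,0.6m_*],\qquad\vartheta\in[0.9m_*,0.92m_*],\qquad\lambda\in(0,\tfrac13]\ \text{ with }\ \psi_1(4\lambda h)\le m_*.$$
Then choose an even $L$ with $F^{L-1}\big(\psi_1(0.2\lambda hm_*)\big)\ge0.95m_*$. These constants depend only on $N,\gamma,\rho$ and the model.

**The game.** Give each node $\mathsf w$ a chain. Write $z_{\mathsf w}$ for its input, and put $o_{\mathsf w}=F^{L-1}(\psi_1(z_{\mathsf w}))$. Define $I_{\mathsf w}$ as follows.

- For the output of a NOR gate with inputs $\mathsf u,\mathsf v$, let $I_{\mathsf w}=-o_{\mathsf u}-o_{\mathsf v}-\chi$.
- For the two outputs of a PURIFY gate with input $\mathsf u$, let $I_{\mathsf w}=o_{\mathsf u}+\chi$ and $I_{\mathsf w}=o_{\mathsf u}-\chi$, respectively.

We now specify the continuation law at layer $0$ of chain $\mathsf w$. For each term $\pm o_{\mathsf u}$ in $I_{\mathsf w}$, it puts mass $\lambda$ on state $(L-1,\pm c)$ of chain $\mathsf u$. For the term $\pm\chi$, it puts mass $\lambda\chi\gamma^2/2$ on the sink that pays $\pm c_1$ to the layer-$0$ voter and zero to the others. The remaining mass goes to the zero sink. This game can be constructed in polynomial time.

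By Lemma C.1, every $\varepsilon$-RMPNE satisfies
$$z_{\mathsf w}=\lambda hI_{\mathsf w}+o(1).$$
For small $\varepsilon$, it follows that $|z_{\mathsf w}|\le4\lambda h$, and so $|o_{\mathsf w}|\le m_*$.

**Decoding.** From the policy, compute the expected majority at state $(L-1,\mathbf 1)$ of chain $\mathsf w$. It equals $o_{\mathsf w}+o(1)$. Assign $1$ to $\mathsf w$ if this number is at least $\vartheta$, assign $0$ if it is at most $-\vartheta$, and assign $\bot$ otherwise.

By the choice of $L$, for small $\varepsilon$ the node receives $1$ whenever $I_{\mathsf w}\ge m_*/4$, and $0$ whenever $I_{\mathsf w}\le-m_*/4$. It remains to check the gates.

- If both inputs of a NOR gate are $0$, then $I_{\mathsf w}\ge1.2m_*-o(1)$. If one input is $1$, then $I_{\mathsf w}\le-0.3m_*+o(1)$.
- For a PURIFY gate, one of $o_{\mathsf u}\pm\chi$ always has absolute value at least $0.4m_*$. If the input is $1$, both are at least $0.3m_*-o(1)$. The case of input $0$ is symmetric.

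The errors are uniform over circuits. Hence, for one constant $\varepsilon>0$, every $\varepsilon$-RMPNE decodes to a solution of the Pure-Circuit instance. $\square$
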